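\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\RE}{\mathrm{RE}}
\let\hat\widehat
\let\tilde\widetilde

\title{\bf Learning before Mixing: \\ Sharp Rates for the Heat Flow Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat flow penalty of Ghosh and Mukherjee exploits a latent grouping of the predictors by diffusing the squared coefficients on a network. Its known error bounds apply to a minimiser constrained to lie near the true parameter, and are informative only after the diffusion has mixed. We prove bounds for the unconstrained minimiser on every network and at every diffusion time. They are governed by an explicit measure of the spread of the heat kernel, and involve no spectral gap. For orthogonal designs and networks made of copies of a vertex-transitive graph, a matching lower bound determines the optimally tuned worst-case risk at every time, up to absolute constants. If $s$ of $k$ equally sized components are active, a time of order $\log^2(ek/s)$ gives the minimax rate of group-sparse regression on every unweighted network, however large and poorly connected the components are. This order is necessary on cycles, and drops to $\log\log(ek/s)$ on expanders. The main tool is a multiscale allocation of the noise to the vertices of the network.
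\end{abstract}

\section{Introduction}

\subsection{Background}
Predictors in a regression often come in groups, few of which affect the response. Suppose that there are $k$ groups of size $T$, that $s$ of them are active, and that we have $n$ observations with noise variance $\sigma^2$. The minimax squared error is then of order
\begin{equation}\label{eq:minimax}
\frac{\sigma^2}{n}\big(sT+s\log(ek/s)\big);
\end{equation}
see \citet{LPTV}. The rate for unstructured sparsity is $\sigma^2 sT\log(ek/s)/n$. Thus the gain from the groups is that the logarithm is paid once per active group, instead of once per active variable.

\subsection{Diffusion as a substitute for clustering}
\citet{GM} consider groups that are accessible only through a network $G$ on the $p$ predictors. Their penalty $\Lambda_t$ runs the heat flow on $G$ for time $t$. It is the lasso penalty at $t=0$, and tends to the group lasso penalty of the connected components as $t\to\infty$. Their main result, Theorem 1 of that paper, bounds the prediction error by
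\begin{equation}\label{eq:GM}
O\Big(\frac{s\lambda^2T_{\max}}{\kappa^2}+p\,e^{-t\lambda_g/2}\Big),
\end{equation}
and gives a similar bound on the estimation error. Here $\lambda$ is the tuning parameter, $T_{\max}$ the largest component size, $\kappa$ a restricted eigenvalue, and $\lambda_g$ the smallest positive eigenvalue of the Laplacian.

The estimator in that theorem minimises the objective over a ball centred at the unknown parameter. The second term of \eqref{eq:GM} is of order $p$ until time $1/\lambda_g$, and leads to the prescription $t\gtrsim\lambda_g^{-1}\log(n\vee p)$. By then the penalty is close to the group lasso. The theorem therefore leaves open the accuracy of the method at the times when it differs from the group lasso.

\subsection{Our contributions}
We identify a quantity $\Theta_t(N)$, defined in \eqref{eq:theta}, which replaces the logarithmic factor of the lasso when $N$ variables are active.
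\begin{enumerate}
\item Under a restricted eigenvalue condition, every global minimiser has squared error $O(\sigma^2N\Theta_t(N)/n)$, on every network and at every time (Theorem~\ref{thm:main}). There is no approximation term if the active components contain at most $N$ variables. Other signals, including those on connected networks, incur a term measuring the heat that leaks from the active set.
\item The factor $\Theta_t(N)$ is exact up to absolute constants, at every time, when the components are copies of any vertex-transitive graph (Theorem~\ref{thm:lower}).
\item Well-conditioned Gaussian designs need only $n\gtrsim N\Theta_t(N)$ observations (Theorem~\ref{thm:gauss}). The earlier requirement was $n\gtrsim N\log p$.
\item The rate \eqref{eq:minimax} is reached by time $\log^2(ek/s)$ on every unweighted network with equal components. We find the order of the necessary and sufficient time for tori, expanders and complete graphs (Section~\ref{sec:time}).
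\end{enumerate}
For example, let $G$ consist of $\sqrt p$ cycles of length $\sqrt p$, one of them active. The second term of \eqref{eq:GM} is small only when $t\gtrsim p\log p$. The time actually needed is of order $\log^2p$.

\section{Lasso and its structured relatives}
The lasso \citep{Tib} and the group lasso \citep{YL} are the endpoints of the family studied here. \citet{LPTV} proved oracle inequalities for the group lasso. \citet{BLT} obtained the factor $\log(ep/N)$ for the lasso. Our restricted eigenvalue condition, and our use of Gaussian concentration to raise the confidence level, are modelled on theirs.

The heat flow penalty is described as non-convex in \citet{GM}. It is in fact a norm, and belongs to the class of weighted overlapping group norms of \citet{JAB}. General theories of norm penalties \citep{NRWY,vdG} reduce error bounds to an estimate of the noise in the dual norm, and the difficulty lies in that estimate. Existing bounds for overlapping groups, such as those of \citet{QL}, are expressed through group sizes, overlaps and one weight per group. For $t>0$ the groups of $\Lambda_t$ are entire components, and all the dependence on $t$ is in the weights within each group.

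The closest later work that we know of is \citet{CGLMT}. It builds a convex diffusion penalty for the exclusive lasso, and also analyses it by comparison with its limit, with an error of order $e^{-t\lambda_g}$.

Our lower bound uses the known balance between the bias at a large signal and the noise fitted outside the support \citep{OH,Bel}. What is new here is the explicit two-sided evaluation of this balance for $\Lambda_t$. The upper half of the evaluation, Lemma~\ref{lem:noise}, is the core of the paper.

\section{The heat flow penalty and the spread of the heat kernel}
Let $G$ be an undirected graph on $[p]$ with nonnegative edge weights and Laplacian $L$. Its components are $\cC_1,\dots,\cC_k$, of sizes $T_1,\dots,T_k\in[T_{\min},T_{\max}]$. We allow $k=1$. The heat kernel $K=e^{-tL}$ is symmetric and doubly stochastic. The penalty is
\[
\Lambda_t(\beta)=\sum_{i=1}^p\|\beta\|_{(i)},\qquad \|\beta\|_{(i)}=\Big(\sum_{j=1}^pK_{ij}\beta_j^2\Big)^{1/2}.
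\]
Each $\|\cdot\|_{(i)}$ is a seminorm and $\sum_i\|\beta\|_{(i)}^2=\|\beta\|_2^2$, so $\Lambda_t$ is a norm. It is additive over components, and its limit is $\Lambda_\infty(\beta)=\sum_j\sqrt{T_j}\|\beta_{\cC_j}\|_2$.

For $M\ge1$, define the \emph{spread} of the heat started at $j$ by
\[
R_j(M)=\sum_{i=1}^p\min\big\{\sqrt{K_{ij}},\,MK_{ij}\big\}.
\]
It is nondecreasing in $M$, from $R_j(1)=1$ to $R_j(\infty)=\sum_i\sqrt{K_{ij}}$. If the heat is uniform on $m$ vertices, then $R_j(M)=\min\{\sqrt m,M\}$. For $1\le N\le p$, put
\begin{equation}\label{eq:theta}
\Theta_t(N)=\max_{1\le M\le p/N}\frac{\log(eM)}{\big(\min_jR_j(M)\big)^2},
\qquad
\underline\Theta_t(N)=\max_{1\le M\le p/N}\frac{\log(eM)}{\big(p^{-1}\sum_jR_j(M)\big)^2}.
\end{equation}
Then $1\le\underline\Theta_t(N)\le\Theta_t(N)\le\log(ep/N)=\Theta_0(N)$.

\subsection{Intuition behind the formula}
The following heuristic is not used in the proofs. After standardisation, a fraction $1/M$ of the noise coordinates have size about $\sqrt{\log(eM)}$. They are scattered at random, and fitting them costs about $R_j(M)$ per coordinate in the penalty. To suppress them, the standardised tuning parameter must exceed $\sqrt{\log(eM)}/R_j(M)$. This is needed only while these coordinates outnumber the active ones, that is, for $M\le p/N$. Each active coordinate then suffers a squared bias of order $\sigma^2\Theta_t(N)/n$.

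\section{Theoretical guarantees}
We observe $y=X\beta^*+\varepsilon$, where $X\in\R^{n\times p}$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. Let $\hat\beta_{t,\lambda}$ be any minimiser over $\R^p$ of
\[
\frac1{2n}\|y-X\beta\|_2^2+\lambda\Lambda_t(\beta).
\]
Write $\Delta=\hat\beta_{t,\lambda}-\beta^*$ and $\Psi_j=X_{\cC_j}^\top X_{\cC_j}/n$. The \emph{leakage} of the signal is
\[
\cE_t(N)=\min_{|U|\le N}\sum_{i\notin U}\|\beta^*\|_{(i)}.
\]
If $\beta^*$ is supported on components of total size at most $N$, as in \citet{GM}, then $\cE_t(N)=0$ for all $t$.

\medskip\noindent
\textbf{Property $\RE_t(N,\kappa)$.} We have $n^{-1/2}\|Xb\|_2\ge\kappa\|b\|_2$ whenever $\Lambda_t(b)\le12\sqrt N\|b\|_2$.
\medskip

At $t=0$ this is a restricted eigenvalue condition for the lasso. By Lemma~\ref{lem:compare} it becomes weaker as $t$ grows.

\begin{theorem}[Estimation and prediction error]\label{thm:main}
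Let $G$ be any network, $t\ge0$, $1\le N\le p$ and $\eta\in(0,1)$. Put $\phi=\max_j\|\Psi_j\|_\op$. Assume $\RE_t(N,\kappa)$ and $\lambda\ge1600\,\sigma\sqrt{\phi\,\Theta_t(N)/n}$, and set
\[
D=\bigg(\frac{3\lambda\sqrt N}{\kappa}+\sigma\sqrt{\frac{2\log\eta^{-1}}n}\bigg)^2+4\lambda\,\cE_t(N).
\]
With probability at least $1-\eta$,
\begin{equation}\label{eq:main}
\frac1n\|X\Delta\|_2^2+\frac\lambda2\Lambda_t(\Delta)\le D,
\qquad
\|\Delta\|_2\le\frac{\sqrt D}{\kappa}+\frac{D}{6\lambda\sqrt N}.
\end{equation}
\end{theorem}

With the smallest permitted $\lambda$ and no leakage, the prediction error is of order
\[
\frac{\sigma^2}{n}\Big(\frac{\phi}{\kappa^2}N\Theta_t(N)+\log\eta^{-1}\Big).
\]
The next theorem shows that the dependence on the network and on the time is correct.

\begin{theorem}[Exact order of the risk]\label{thm:lower}
Let $G$ have $k$ components of size $T$. Let $1\le s\le k/2$, $N=sT$ and $X^\top X=nI_p$. Let $\mathcal B_s$ be the set of vectors supported on at most $s$ components. For an absolute constant $C$ and every $t\ge0$,
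\[
\frac1{75}\,\frac{\sigma^2N}{n}\,\underline\Theta_t(N)
\le\inf_{\lambda\ge0}\ \sup_{\beta^*\in\mathcal B_s}\E\|\hat\beta_{t,\lambda}-\beta^*\|_2^2
\le C\,\frac{\sigma^2N}{n}\,\Theta_t(N).
\]
If the components are copies of one vertex-transitive graph, then $\underline\Theta_t(N)=\Theta_t(N)$.
\end{theorem}

The design condition and the constant in the tuning of Theorem~\ref{thm:main} differ from those of \citet{GM}. Under their own conditions, an elementary argument already removes both the constraint on the minimiser and the approximation term.

\begin{proposition}\label{prop:old}
Let $\beta^*$ be supported on at most $s$ components, and let $\varpi>0$. Assume
\[
\lambda\ge\frac{2\sigma}{\sqrt n}\max_j\|\Psi_j\|_\op^{1/2}\Big(1+\sqrt{4\log(\eta^{-1})/T_j}\Big),
\qquad T_{\max}e^{-2t\lambda_g}\le\frac{\varpi}{3+\varpi}.
\]
With probability at least $1-k\eta$, we have $n^{-1}\|X\Delta\|_2^2\le\frac32\lambda\Lambda_\infty(\beta^*)$. Suppose also that $n^{-1/2}\|Xb\|_2\ge\kappa\|b_S\|_2$ whenever $S$ is a union of at most $s$ components and $\Lambda_\infty(b_{S^c})\le(3+\varpi)\Lambda_\infty(b_S)$. Then on the same event
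\[
\frac1n\|X\Delta\|_2^2\le\frac{9s\lambda^2T_{\max}}{4\kappa^2},
\qquad
\sum_j\|\Delta_{\cC_j}\|_2\le\frac{3(4+\varpi)s\lambda T_{\max}}{2\kappa^2\sqrt{T_{\min}}}.
\]
\end{proposition}

At the times excluded by this proposition, the second term of \eqref{eq:GM} is at least of order $p^{3/4}$ for fixed $\varpi$.

\section{Random designs and the duration of the flow}

\subsection{Sample complexity for Gaussian designs}
\begin{theorem}\label{thm:gauss}
Let the rows of $X$ be i.i.d.\ $\mathcal N(0,\Sigma)$, independent of $\varepsilon$. Let the eigenvalues of $\Sigma$ lie in $[\phi_-,\phi_+]$, where $\phi_->0$. There is an absolute constant $C$ such that, for any $G$, $t$ and $N$, if
\[
n\ge C\frac{\phi_+}{\phi_-}N\Theta_t(N),\qquad \lambda\ge3200\,\sigma\sqrt{\phi_+\Theta_t(N)/n},
\]
then with probability at least $1-3e^{-N\Theta_t(N)}$ the bounds \eqref{eq:main} hold with $\kappa=\sqrt{\phi_-}/2$ and $D=36\lambda^2N/\phi_-+4\lambda\cE_t(N)$.
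\end{theorem}

\subsection{Bounds on the flow time}\label{sec:time}
The following estimates are proved in the appendix.

\begin{proposition}\label{prop:kernel}
Let $G$ be unweighted, and let $h=\log(ep/N)$.
\begin{enumerate}
\item[(a)] For every $t>0$,
\[
\Theta_t(N)\le1+h\min\Big\{1,\ \frac2{T_{\min}}+\frac2{\sqrt t},\ \frac1{T_{\min}}+e^{-t\lambda_g}\Big\}.
\]
\item[(b)] If every component is the torus $(\mathbb Z/m\mathbb Z)^d$, with $m\ge3$ and $T=m^d$, then, with constants depending only on $d$,
\[
\Theta_t(N)\asymp1+\frac{h}{\min\{T,(1+t)^{d/2}\}}.
\]
\item[(c)] If every component is a complete graph on $T\ge2$ vertices, and $\theta=1-e^{-Tt}$, then
\[
\Theta_t(N)\asymp\min\{h,\log(e/\theta)\}+\frac h{1+\theta T}.
\]
\item[(d)] Let all degrees be at most $d$. Then $\underline\Theta_t(N)\ge\frac12he^{-2d^2t}$. If $r\ge4ed^2t$ is an integer and at most $N$ vertices lie within distance $r$ of the support of $\beta^*$, then $\cE_t(N)\le2^{-r}\|\beta^*\|_1$.
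\end{enumerate}
\end{proposition}

Take any unweighted network with $k$ components of size $T$, of which $s\le k/2$ are active. Let $N=sT$, so that $h=\log(ek/s)$. Treat $\phi_\pm$ as constants, and use the smallest $\lambda$ permitted in Theorem~\ref{thm:gauss}. Part (a) then gives
\begin{equation}\label{eq:universal}
\frac1n\|X\Delta\|_2^2+\|\Delta\|_2^2\lesssim\frac{\sigma^2}{n}\Big(sT+sh+\frac{sTh}{\sqrt{1+t}}\Big),
\end{equation}
once $n$ exceeds a constant multiple of the expression in parentheses. For $t\ge h^2$ this is the minimax rate \eqref{eq:minimax}. By Theorem~\ref{thm:lower} and part (b), the right side of \eqref{eq:universal} is the exact order of the risk on cycles under an orthogonal design.

Now let $T\ge h$ and $h\to\infty$. In the setting of Theorem~\ref{thm:lower}, Proposition~\ref{prop:kernel} gives the following orders for the time needed to attain \eqref{eq:minimax}. Expanders here have bounded degrees and $\lambda_g$ bounded away from zero.

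\begin{center}
\begin{tabular}{lcc}
\toprule
Components & Time prescribed by \eqref{eq:GM} & Necessary and sufficient time\\
\midrule
Cycles & $T^2\log(n\vee p)$ & $h^2$\\
$d$-dimensional tori & $T^{2/d}\log(n\vee p)$ & $h^{2/d}$\\
Expanders & $\log(n\vee p)$ & $\log h$\\
Complete graphs & $T^{-1}\log(n\vee p)$ & $T^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
We abbreviate $\Theta=\Theta_t(N)$. The symbols $\wedge$ and $\vee$ act coordinatewise on vectors.

\subsection{Some auxiliary results}
\begin{lemma}\label{lem:compare}
The penalty $\Lambda_t(\beta)$ is nondecreasing in $t$, and
\[
(1+T_{\max}e^{-2t\lambda_g})^{-1/2}\Lambda_\infty(\beta)\le\Lambda_t(\beta)\le\Lambda_\infty(\beta).
\]
\end{lemma}

\begin{lemma}[Noise bound]\label{lem:noise}
Let $z\in\R^p$ be a centred Gaussian vector whose covariance on each component has operator norm at most $\phi$. There is a random variable $\xi\ge0$ with $\E\xi^2\le\phi N$ such that, almost surely,
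\[
\langle z,b\rangle\le800\sqrt{\phi\Theta}\,\Lambda_t(b)+\xi\|b\|_2\qquad\text{for all }b\in\R^p.
\]
\end{lemma}

To prove Lemma~\ref{lem:noise}, we divide each $z_j^2$ among several scales. Bounding the scales separately would give a sum over scales in place of the maximum in \eqref{eq:theta}. The next lemma lets all the scales share one budget.

Put $u_l=2^l$ and $M_l=e^{u_l-1}$. Then $M_0=1$, $M_{l+1}\ge eM_l$ and $\sum_{l\ge0}M_l^{-1}\le2$. Fix a finite set $V$ and an integer $l_*\ge0$. A \emph{slot} is a pair $\alpha=(l,j)$ with \emph{level} $l\in\{0,\dots,l_*\}$ and $j\in V$. Call a random vector $v\in[0,\infty)^V$ \emph{light} if
\[
\E\exp\Big(\sum_{j\in W}v_j\Big)\le e^{|W|}\qquad\text{for all }W\subseteq V.
\]

\begin{lemma}[Allocation]\label{lem:alloc}
Let $P$ be a deterministic, symmetric, entrywise nonnegative matrix indexed by slots. Suppose that for all $l$, $j$ and $\alpha'$,
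\begin{equation}\label{eq:P}
P_{(l,j),\alpha'}\le\frac1{u_l},\qquad\sum_{j'\in V}P_{(l,j'),\alpha'}\le\frac{M_l^2}{u_l}.
\end{equation}
Then every light $v$ has a decomposition into nonnegative random terms
\[
v_j=\sum_{l=0}^{l_*}\tilde x_{(l,j)}+r_j+\tfrac12v'_j
\]
in which $v'$ is light, $\E r_j\le M_{l_*+1}^{-5}$, and $(P\tilde x)_\alpha\le10^4$ whenever $\tilde x_\alpha>0$.
\end{lemma}

We also use three standard Gaussian facts. Let $g$ be a standard Gaussian vector and let $x\ge0$.
\begin{itemize}
\item If $\P(g\in\mathcal A)\ge1/2$, then $\P(\mathrm{dist}(g,\mathcal A)>x)\le e^{-x^2/2}$.
\item If $F$ is $1$-Lipschitz, then $\P(F(g)>\E F(g)+x)\le e^{-x^2/2}$.
\item Let $Z$ be an $n\times p$ standard Gaussian matrix and $\mathcal T$ a closed subset of the unit sphere. With probability at least $1-e^{-x^2/2}$,
\[
\min_{v\in\mathcal T}\|Zv\|_2\ge\sqrt{n-1}-\E\max_{v\in\mathcal T}\langle g,v\rangle-x.
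\]
\end{itemize}
For the first two see \citet{Led}. The third is the inequality of \citet{Gor} combined with the second.

\subsection{Proofs of the main results}
The optimality condition is $n^{-1}X^\top(y-X\hat\beta_{t,\lambda})\in\lambda\,\partial\Lambda_t(\hat\beta_{t,\lambda})$. Its inner product with $\Delta$ gives
\begin{equation}\label{eq:basic}
\frac1n\|X\Delta\|_2^2\le\frac1n\varepsilon^\top X\Delta+\lambda\big(\Lambda_t(\beta^*)-\Lambda_t(\hat\beta_{t,\lambda})\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\varepsilon=\sigma g$. Let $\mathcal A$ be the set of $\gamma\in\R^n$ such that
\[
n^{-1/2}\gamma^\top Xb\le800\sqrt{\phi\Theta}\,\Lambda_t(b)+\sqrt{2\phi N}\|b\|_2\quad\text{for all }b.
\]
Lemma~\ref{lem:noise} for $z=X^\top g/\sqrt n$ and Markov's inequality give $\P(g\in\mathcal A)\ge1/2$. So $\mathrm{dist}(g,\mathcal A)\le\sqrt{2\log\eta^{-1}}$ with probability at least $1-\eta$. On this event, with $\rho=\sigma\sqrt{2\log(\eta^{-1})/n}$,
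\begin{equation}\label{eq:event}
\frac1n\varepsilon^\top Xb\le\frac\lambda2\Lambda_t(b)+\lambda\sqrt N\|b\|_2+\rho\frac{\|Xb\|_2}{\sqrt n}\quad\text{for all }b.
\end{equation}

Let $U$ attain $\cE=\cE_t(N)$. The triangle inequality for each seminorm, followed by Cauchy--Schwarz, gives
\[
\Lambda_t(\beta^*)-\Lambda_t(\hat\beta_{t,\lambda})
\le\sum_{i\in U}\|\Delta\|_{(i)}-\sum_{i\notin U}\|\Delta\|_{(i)}+2\cE
\le2\sqrt N\|\Delta\|_2-\Lambda_t(\Delta)+2\cE.
\]
Put $q=\|X\Delta\|_2/\sqrt n$. By \eqref{eq:basic} and \eqref{eq:event},
\[
q^2+\frac\lambda2\Lambda_t(\Delta)\le3\lambda\sqrt N\|\Delta\|_2+\rho q+2\lambda\cE.
\]
Whether or not $\Delta$ lies in the cone of $\RE_t(N,\kappa)$, we have
\begin{equation}\label{eq:l2}
\|\Delta\|_2\le\frac q\kappa+\frac{\Lambda_t(\Delta)}{12\sqrt N}.
\end{equation}
Hence $q^2+\frac\lambda4\Lambda_t(\Delta)\le Bq+2\lambda\cE$, where $B=3\lambda\sqrt N/\kappa+\rho$. Since $Bq\le(B^2+q^2)/2$, the first bound in \eqref{eq:main} follows. The second follows from the first and \eqref{eq:l2}.
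\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the upper bound, apply Theorem~\ref{thm:main} with $\phi=\kappa=1$, $\cE_t(N)=0$ and the smallest permitted $\lambda$, and integrate over $\eta$. The last assertion holds because $R_j$ then does not depend on $j$.

For the lower bound, rescale so that $\sigma^2/n=1$, and fix $\lambda$. The optimality condition reads
\[
\Delta=g-\lambda\omega,\qquad g\sim\mathcal N(0,I_p),\quad\omega\in\partial\Lambda_t(\hat\beta_{t,\lambda}).
\]
Let $S$ be a union of $s$ components, and take $\beta^*=B\bone_S$ with $B\to\infty$. The problem separates over components, so $\Delta_{S^c}$ does not depend on $B$.

Subgradients of a norm are bounded, so $(\hat\beta_{t,\lambda})_S/B\to\bone_S$. The restriction of $\Lambda_t$ to $\R^S$ is continuously differentiable near $\bone_S$, with gradient $\bone_S$ at that point. Therefore $\omega_S\to\bone_S$, and Fatou's lemma gives
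\begin{equation}\label{eq:bias}
\liminf_{B\to\infty}\E\|\Delta_S\|_2^2\ge N(1+\lambda^2).
\end{equation}

Fix $1\le M\le p/N$ and put $\bar R=p^{-1}\sum_iR_i(M)\ge1$. Choose $a\ge0$ with $\P(|g_1|\ge a)=1/M$, and let $\chi_j$ be the indicator of $\{|g_j|\ge a\}$. Split row $i$ of $K$ at the value $M^{-2}$. Subadditivity of the square root, Jensen's inequality and $\sqrt x\le x+1/4$ give
\begin{align*}
\E\|\chi\|_{(i)}
&\le\frac1M\sum_{j:K_{ij}\ge M^{-2}}\sqrt{K_{ij}}+\frac1M\Big(M\sum_{j:K_{ij}<M^{-2}}K_{ij}\Big)^{1/2}\\
&\le\frac{R_i(M)+1/4}{M}\le\frac{5R_i(M)}{4M}.
\end{align*}
For $c\ge0$, let $b_j=c\,\mathrm{sgn}(g_j)\chi_j$ on $S^c$ and $b_j=0$ on $S$. As $p\le2|S^c|$, we have $\E\Lambda_t(b)\le5c|S^c|\bar R/(2M)$. Moreover,
\[
\|\Delta_{S^c}\|_2^2\ge2\langle\Delta,b\rangle-\|b\|_2^2\ge2\langle g,b\rangle-2\lambda\Lambda_t(b)-\|b\|_2^2.
\]
Taking expectations and then optimising over $c$ yields
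\begin{equation}\label{eq:variance}
\E\|\Delta_{S^c}\|_2^2\ge\frac{|S^c|}M\max_{c\ge0}\big(2ca-5c\lambda\bar R-c^2\big)\ge\frac N2\Big(a-\frac52\lambda\bar R\Big)_+^2.
\end{equation}
Either $\lambda\ge a/(5\bar R)$, or the right side of \eqref{eq:variance} is at least $Na^2/8$. In both cases, \eqref{eq:bias} and \eqref{eq:variance} add up to at least $N(1+a^2)/(25\bar R^2)$. Finally,
\[
1/M\ge\sqrt{2/\pi}\,e^{-(a+1)^2/2}\ge e^{-a^2-2},
\]
so $\log(eM)\le3(1+a^2)$. Maximising over $M$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
By Gaussian concentration, with probability at least $1-k\eta$ we have for all $j$
\[
\frac1n\|X_{\cC_j}^\top\varepsilon\|_2\le\frac\sigma{\sqrt n}\|\Psi_j\|_\op^{1/2}\big(\sqrt{T_j}+\sqrt{2\log\eta^{-1}}\big)\le\frac\lambda2\sqrt{T_j}.
\]
Then $n^{-1}\varepsilon^\top X\Delta\le\frac\lambda2\Lambda_\infty(\Delta)$. Lemma~\ref{lem:compare} and $(1+x)^{-1/2}\ge1-x/2$ give
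\[
\Big(\frac12+\frac3{2(3+\varpi)}\Big)\Lambda_\infty\le\Lambda_t\le\Lambda_\infty.
\]
The first claim follows from \eqref{eq:basic} and $\Lambda_\infty(\Delta)\le\Lambda_\infty(\hat\beta_{t,\lambda})+\Lambda_\infty(\beta^*)$.

Let $S$ be the union of the active components. Additivity gives $\Lambda_t(\beta^*)-\Lambda_t(\hat\beta_{t,\lambda})\le\Lambda_t(\Delta_S)-\Lambda_t(\Delta_{S^c})$, so
\[
\frac1n\|X\Delta\|_2^2\le\frac{3\lambda}2\Big(\Lambda_\infty(\Delta_S)-\frac{\Lambda_\infty(\Delta_{S^c})}{3+\varpi}\Big).
\]
Thus $\Delta$ lies in the stated cone, and $\Lambda_\infty(\Delta_S)\le\sqrt{sT_{\max}}\,\|X\Delta\|_2/(\kappa\sqrt n)$. This gives the prediction bound. The estimation bound follows from $\sqrt{T_{\min}}\sum_j\|\Delta_{\cC_j}\|_2\le\Lambda_\infty(\Delta)\le(4+\varpi)\Lambda_\infty(\Delta_S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The vector $z=X^\top\varepsilon/\|\varepsilon\|_2$ has law $\mathcal N(0,\Sigma)$. The function
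\[
\xi(z)=\max_{\|b\|_2\le1}\big\{\langle z,b\rangle-800\sqrt{\phi_+\Theta}\,\Lambda_t(b)\big\}
\]
is $1$-Lipschitz, and $\E\xi(z)\le\sqrt{\phi_+N}$ by Lemma~\ref{lem:noise}. Hence $\xi(z)\le3\sqrt{\phi_+N\Theta}$ with probability at least $1-e^{-N\Theta}$. Also $\|\varepsilon\|_2\le2\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. These two events imply \eqref{eq:event} with $\rho=0$.

Let $\mathcal T$ consist of the unit vectors $\Sigma^{1/2}b$ with $\Lambda_t(b)\le12\sqrt N\|b\|_2$. If it is empty, the restricted eigenvalue property is trivial. Otherwise, since $\|b\|_2\le\phi_-^{-1/2}$ for such $b$, Lemma~\ref{lem:noise} gives
\[
\E\max_{v\in\mathcal T}\langle g,v\rangle\le9601\sqrt{N\Theta\phi_+/\phi_-}.
\]
For large $C$ this is at most $\sqrt n/8$, and $\sqrt{n-1}\ge7\sqrt n/8$. Gordon's inequality with $x=\sqrt n/4$ shows that $\RE_t(N,\sqrt{\phi_-}/2)$ holds with probability at least $1-e^{-n/32}$. The part of the proof of Theorem~\ref{thm:main} after \eqref{eq:event} is deterministic, and now applies.
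\end{proof}

\subsection{Proofs of the auxiliary results}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $\nu_i=\|\beta\|_{(i)}^2$. For $t'\ge0$, Jensen's inequality gives $\sqrt{e^{-t'L}\nu}\ge e^{-t'L}\sqrt\nu$ coordinatewise. Summing the coordinates proves monotonicity, and hence the upper bound.

For the lower bound, we may assume that $\beta$ is a unit vector supported on one component, of size $T$. Then $\nu$ is a probability vector, and the spectral decomposition gives $\|\nu\|_2^2\le T^{-1}+e^{-2t\lambda_g}$. By H\"older's inequality, $1\le(\sum_i\sqrt{\nu_i})^{2/3}(\sum_i\nu_i^2)^{1/3}$. So $\Lambda_t(\beta)\ge\|\nu\|_2^{-1}\ge\sqrt T(1+Te^{-2t\lambda_g})^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
\textbf{Step 1: a greedy allocation.}
Order the slots by increasing level, and in a fixed way within each level. Put $\tau_l=120u_l$. For $\alpha=(l,j)$, define
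\[
Q_{\alpha\alpha'}=u_lP_{\alpha\alpha'}\quad(\alpha'<\alpha),\qquad Q_{\alpha\alpha}=1,\qquad Q_{\alpha\alpha'}=0\quad(\alpha'>\alpha).
\]
By \eqref{eq:P} and symmetry, the entries of $Q$ lie in $[0,1]$, and
\begin{equation}\label{eq:Q}
\sum_jQ_{(l,j),\alpha'}\le2M_l^2,\qquad\sum_{j'}Q_{(l,j),(a,j')}\le2u_lM_a^2.
\end{equation}
Start from $r^{-1}=v$ and visit the slots in order. At $\alpha=(l,j)$, set
\[
x_\alpha=\min\Big\{r_j^{l-1},\ \Big(\tau_l-\sum_{\alpha'<\alpha}Q_{\alpha\alpha'}x_{\alpha'}\Big)_+\Big\},
\qquad r_j^l=r_j^{l-1}-x_\alpha.
\]
Superscripts on $r$ denote levels. The construction ensures that
\begin{equation}\label{eq:greedy}
0\le x_\alpha\le\tau_l,\qquad
x_\alpha>0\ \Rightarrow\ (Qx)_\alpha\le\tau_l,\qquad
r_j^l>0\ \Rightarrow\ (Qx)_\alpha\ge\tau_l.
\end{equation}

\medskip\noindent\textbf{Step 2: joint exponential moments.}
For $0\le a\le l$, let $c_{a,l}=9\sum_{m=a}^lM_m^{-3}\le10M_a^{-3}$. For a vector $f$ indexed by slots, let $f_a$ be its restriction to level $a$. We claim that for $-1\le l\le l_*$,
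\begin{equation}\label{eq:mgf}
\log\E\exp\big(\langle f,x\rangle+\langle w,r^l\rangle\big)\le\sum_{a=0}^lc_{a,l}\|f_a\|_1+M_{l+1}^{-5}\|w\|_1.
\end{equation}
Here $f$ and $w$ are arbitrary deterministic vectors with entries in $[0,1]$, and $f$ vanishes above level $l$.

The left side is convex in $w$ and the right side is affine. It is therefore enough to treat $w=\bone_W$ with $W\subseteq V$. For $l=-1$, the claim says that $v$ is light. Assume it for $l-1$.

The idea is to enclose the random set $\{j\in W:r_j^l>0\}$ in a set determined by a subset $J\subseteq W$, and to sum over $J$. This resembles the container argument of \citet{KW}. For each $J\subseteq W$, define the deterministic objects
\[
f^J=f+\frac12\sum_{j\in J}Q_{(l,j),\,\cdot}\ ,\qquad
H_J=\big\{j\in V:(Qf^J)_{(l,j)}\ge1/4\big\}.
\]
The vector $f^J$ vanishes above level $l$. By \eqref{eq:Q},
\begin{equation}\label{eq:sizes}
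|H_J|\le8M_l^2\|f^J\|_1,\qquad\|f^J_a\|_1\le\|f_a\|_1+u_lM_a^2|J|.
\end{equation}

Fix an outcome, and let $J$ maximise $\langle f^J\wedge1,x\rangle-\tau_l|J|/4$. Comparison with the empty set shows that the maximum is at least $\langle f,x\rangle$. We check that $H_J$ contains every $j\in W$ with $r_j^l>0$. Put $\alpha=(l,j)$. If $j\in J$, then $(Qf^J)_\alpha\ge f^J_\alpha\ge1/2$. If $j\notin J$, then adding $j$ to $J$ cannot increase the objective, so
\[
\frac12\sum_{\alpha':\,f^J_{\alpha'}\le1/2}Q_{\alpha\alpha'}x_{\alpha'}\le\frac{\tau_l}4.
\]
By \eqref{eq:greedy}, the slots with $f^J_{\alpha'}>1/2$ must contribute at least $\tau_l/2$ to $(Qx)_\alpha$. Each contributing slot has $x_{\alpha'}\le\tau_l$. Hence the sum of $Q_{\alpha\alpha'}$ over these slots is at least $1/2$, and $(Qf^J)_\alpha\ge1/4$ as required.

For every $J$, put $w^J=(f^J_l\wedge1)\vee\bone_{H_J}$. Since $r^{l-1}=x_l+r^l$, we have proved the pointwise bound
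\begin{equation}\label{eq:pointwise}
\langle f,x\rangle+\langle\bone_W,r^l\rangle\le\max_{J\subseteq W}Z_J,
\qquad
Z_J=\sum_{a<l}\langle f^J_a\wedge1,x_a\rangle+\langle w^J,r^{l-1}\rangle-30u_l|J|.
\end{equation}
By \eqref{eq:sizes}, $\|w^J\|_1\le9M_l^2\|f^J\|_1$. For each fixed $J$, the induction hypothesis and \eqref{eq:sizes} give
\begin{align*}
\log\E e^{Z_J}
&\le\sum_{a<l}c_{a,l-1}\|f^J_a\|_1+9M_l^{-3}\|f^J\|_1-30u_l|J|\\
&=\sum_{a\le l}c_{a,l}\|f^J_a\|_1-30u_l|J|\\
&\le\sum_{a\le l}c_{a,l}\|f_a\|_1+\Big(10\sum_{a\le l}M_a^{-1}-30\Big)u_l|J|
\ \le\ \sum_{a\le l}c_{a,l}\|f_a\|_1-10u_l|J|.
\end{align*}
Exponentiate \eqref{eq:pointwise} and bound the maximum by a sum. Since
\[
\sum_{J\subseteq W}e^{-10u_l|J|}=(1+e^{-10u_l})^{|W|}\le\exp\big(M_{l+1}^{-5}|W|\big),
\]
we obtain \eqref{eq:mgf}.

Set $r=r^{l_*}$. Taking $f=0$ and $w=\bone_{\{j\}}$ in \eqref{eq:mgf} gives $\E r_j\le\log\E e^{r_j}\le M_{l_*+1}^{-5}$.

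\medskip\noindent\textbf{Step 3: interference from later slots.}
If $x_\alpha>0$, then \eqref{eq:greedy} and $u_lP_{\alpha\alpha}\le1$ give
\begin{equation}\label{eq:earlier}
\sum_{\alpha'\le\alpha}P_{\alpha\alpha'}x_{\alpha'}\le120.
\end{equation}
Set $\tilde x_\alpha=0$ if $\sum_{\alpha'>\alpha}P_{\alpha\alpha'}x_{\alpha'}>9600$, and $\tilde x_\alpha=x_\alpha$ otherwise. Put $v'_j=2\sum_l(x-\tilde x)_{(l,j)}$. The stated decomposition holds, and $(P\tilde x)_\alpha\le9720$ whenever $\tilde x_\alpha>0$.

It remains to show that $v'$ is light. Fix $W\subseteq V$ and define the deterministic vector
\[
f_{\alpha'}=\min\Big\{1,\ \sum_{(a,j)<\alpha',\ j\in W}u_aP_{\alpha',(a,j)}\Big\}.
\]
By the definition of $\tilde x$ and the symmetry of $P$,
\[
4800\sum_{j\in W}v'_j\le\sum_{\alpha'}x_{\alpha'}\sum_{(a,j)<\alpha',\ j\in W}P_{\alpha',(a,j)}\,x_{(a,j)}\le120\langle f,x\rangle.
\]
In the last step the inner sum was bounded in two ways, by \eqref{eq:earlier} and by $x_{(a,j)}\le120u_a$. From \eqref{eq:P} and $\sum_{a\le l}u_a\le2u_l$, we get $\|f_l\|_1\le2M_l^2|W|$. So \eqref{eq:mgf} yields
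\[
\log\E\exp\Big(40\sum_{j\in W}v'_j\Big)\le20|W|\sum_lM_l^{-1}\le40|W|.
\]
By Jensen's inequality, $v'$ is light.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
\textbf{Step 1: the matrix $P$.}
Let $l_*$ be the largest $l$ with $M_l\le p/N$. Then $M_{l_*+1}\ge\max\{e,p/N\}$. By \eqref{eq:theta}, $R_j(M_l)^2\ge u_l/\Theta$ for all $j$ and all $l\le l_*$. For a slot $\alpha=(l,j)$ and a vertex $i$, put
\[
\mu_{i\alpha}=\frac{\min\{\sqrt{K_{ij}},M_lK_{ij}\}}{R_j(M_l)},\qquad\pi_{i\alpha}=\frac{\mu_{i\alpha}}{K_{ij}},
\]
with $\pi_{i\alpha}=0$ if $K_{ij}=0$. Then
\[
\sum_i\mu_{i\alpha}=1,\qquad\mu_{i\alpha}\pi_{i\alpha}\le\frac\Theta{u_l}\min\{1,M_l^2K_{ij}\}.
\]
Define the symmetric matrix
\[
P_{\alpha\alpha'}=\frac1\Theta\sum_i\mu_{i\alpha}\,\mu_{i\alpha'}\min\{\pi_{i\alpha},\pi_{i\alpha'}\}.
\]
We have $P_{(l,j),\alpha'}\le u_l^{-1}\sum_i\mu_{i\alpha'}\min\{1,M_l^2K_{ij}\}$. The rows of $K$ sum to one, so \eqref{eq:P} holds. Also, $P$ vanishes between slots of different components.

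\medskip\noindent\textbf{Step 2: from an allocation to the penalty.}
Fix $b\in\R^p$ with support $I$. As in the usual variational form of group norms, put
\[
\zeta_j=\sum_{i:K_{ij}>0}\frac{K_{ij}}{\|b\|_{(i)}}\quad(j\in I),\qquad\text{so that}\qquad\sum_{j\in I}\zeta_jb_j^2=\Lambda_t(b).
\]
Suppose that $\tilde x\ge0$ satisfies $(P\tilde x)_\alpha\le10^4$ whenever $\tilde x_\alpha>0$. We claim that
\begin{equation}\label{eq:dual}
\sum_{j\in I}\frac1{\zeta_j}\sum_l\tilde x_{(l,j)}\le8\cdot10^4\,\Theta\,\Lambda_t(b).
\end{equation}
Consider only slots with $\tilde x_\alpha>0$, and define
\[
S_{i\alpha}=\sum_{\alpha':\,\pi_{i\alpha'}\le\pi_{i\alpha}}\tilde x_{\alpha'}\mu_{i\alpha'}\pi_{i\alpha'},
\qquad U_\alpha=\{i:S_{i\alpha}\le2\cdot10^4\,\Theta\}.
\]
We have $\sum_i\mu_{i\alpha}S_{i\alpha}\le\Theta(P\tilde x)_\alpha\le10^4\Theta$. Markov's inequality gives $\sum_{i\in U_\alpha}\mu_{i\alpha}\ge1/2$. Next, for each vertex $i$,
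\begin{equation}\label{eq:load}
\sum_{\alpha:\,i\in U_\alpha}\tilde x_\alpha\mu_{i\alpha}\pi_{i\alpha}\le2\cdot10^4\,\Theta.
\end{equation}
Indeed, if the sum is nonempty, it is at most $S_{i\alpha}$ for the slot $\alpha$ in it with the largest $\pi_{i\alpha}$. Finally, for $\alpha=(l,j)$ with $j\in I$, Cauchy--Schwarz gives
\[
\frac14\le\Big(\sum_{i\in U_\alpha}\mu_{i\alpha}\Big)^2\le\zeta_j\sum_{i\in U_\alpha}\mu_{i\alpha}\pi_{i\alpha}\|b\|_{(i)}.
\]
Multiply by $4\tilde x_\alpha/\zeta_j$, sum over $\alpha$, and use \eqref{eq:load}. This proves \eqref{eq:dual}.

\medskip\noindent\textbf{Step 3: iteration.}
Put $v^{(0)}_j=z_j^2/(4\phi)$. If $W$ lies in one component, diagonalising the covariance of $z_W$ gives $\E\exp(\sum_{j\in W}v_j^{(0)})\le2^{|W|/2}$. So $v^{(0)}$ is light on each component. Apply Lemma~\ref{lem:alloc} repeatedly, on each component separately, to obtain
\[
v_j^{(m)}=\sum_l\tilde x^{(m)}_{(l,j)}+r_j^{(m)}+\tfrac12v_j^{(m+1)},\qquad m\ge0.
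\]
None of these terms depends on $b$. The sequence $2^{-m}v^{(m)}_j$ is nonincreasing and has mean at most $2^{-m}$, so it tends to zero almost surely. Thus $z_j^2=4\phi(Y_j+\bar r_j)$, where
\[
Y_j=\sum_m2^{-m}\sum_l\tilde x^{(m)}_{(l,j)},\qquad\bar r_j=\sum_m2^{-m}r^{(m)}_j.
\]
By \eqref{eq:dual}, $\sum_{j\in I}Y_j/\zeta_j\le400^2\,\Theta\,\Lambda_t(b)$. Therefore
\begin{align*}
\langle z,b\rangle
&\le2\sqrt\phi\,\Big(\sum_{j\in I}\frac{Y_j}{\zeta_j}\Big)^{1/2}\Big(\sum_{j\in I}\zeta_jb_j^2\Big)^{1/2}+2\sqrt{\phi\|\bar r\|_1}\,\|b\|_2\\
&\le800\sqrt{\phi\Theta}\,\Lambda_t(b)+\xi\|b\|_2,
\end{align*}
with $\xi^2=4\phi\|\bar r\|_1$. Finally, $\E\xi^2\le8\phi pM_{l_*+1}^{-5}\le8e^{-4}\phi N\le\phi N$.
\end{proof}

\section{Conclusion}
The accuracy of the heat flow estimator is controlled by how far the heat has spread. For large groups, spreading evenly over about $\log(ek/s)$ vertices is enough for the minimax rate, and this can happen long before the diffusion mixes.

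Several questions remain. Our lower bound concerns orthogonal designs and deterministic tuning. It need not match the upper bound on inhomogeneous networks, where the smallest and the average spread can differ. We have not optimised the numerical constants. Like the theorem of \citet{GM}, our results concern the exact heat kernel, and it would be useful to know how many simulated walks preserve the rate.

\appendix
\section{Heat kernel estimates}
The kernel bounds used here are standard. We include their proofs for completeness.

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $K_*=\max_{i,j}K_{ij}$. We have
\[
R_j(M)=\sum_{i:K_{ij}>0}K_{ij}\min\{K_{ij}^{-1/2},M\}\ge\min\{K_*^{-1/2},M\}.
\]
Together with $\log(eM)\le M^2$, this gives the upper bound in
\begin{equation}\label{eq:sandwich}
\max\Big\{1,\frac h{\max_jR_j(\infty)^2}\Big\}\le\underline\Theta_t(N)\le\Theta_t(N)\le\max\{1,hK_*\}.
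\end{equation}
The lower bound comes from $M=1$ and $M=p/N$.

\medskip\noindent(a) Since $K$ is positive semidefinite, $K_*=K_{jj}\le1$ for some $j$. The spectral decomposition gives $K_*\le1/T_{\min}+e^{-t\lambda_g}$. Let $f$ be column $j$ of $K$. As $xe^{-tx}\le1/(et)$,
\[
f^\top Lf=(Le^{-2tL})_{jj}\le K_*/(et).
\]
Fewer than $2/K_*$ vertices have $f_i>K_*/2$. If $K_*>2/T_{\min}$, they do not exhaust the component of $j$. So a simple path with at most $2/K_*$ edges joins $j$ to a vertex with $f_i\le K_*/2$. Cauchy--Schwarz along this path gives
\[
(K_*/2)^2\le(2/K_*)f^\top Lf\le2/(et).
\]
Hence $K_*\le\max\{2/T_{\min},2/\sqrt t\}$, and \eqref{eq:sandwich} applies.

\medskip\noindent(b) On a cycle, the mean squared distance travelled by the walk is at most $2t$. Cauchy--Schwarz with weights $1+\mathrm{dist}(i,j)^2/(1+t)$ gives
\[
R_j(\infty)^2\le3\sum_{i\in\mathbb Z}\Big(1+\frac{i^2}{1+t}\Big)^{-1}\le3\big(1+\pi\sqrt{1+t}\big).
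\]
Also $R_j(\infty)^2\le m$. By the proof of (a), $K_*\lesssim1/\min\{m,\sqrt{1+t}\}$. The kernel of the torus is the $d$-fold tensor power of that of the cycle, so both $R_j(\infty)$ and $K_*$ are raised to the power $d$. The two ends of \eqref{eq:sandwich} now give the stated order.

\medskip\noindent(c) Within a component, the off-diagonal entries of $K$ equal $\theta/T$. The diagonal contributes at most $1$ to $R_j(M)$, and $R_j(M)\ge1$. Thus $R_j(M)\asymp1+\min\{\sqrt{\theta T},\theta M\}$, and
\[
\Theta_t(N)\asymp\frac h{1+\theta T}+\max_{1\le M\le p/N}\frac{\log(eM)}{1+\theta^2M^2}.
\]
The case $\theta=0$ is immediate. Otherwise, writing $\log(eM)=\log(e/\theta)+\log(\theta M)$ bounds the maximum by $\min\{h,1+\log(e/\theta)\}$. The choice $M=\min\{1/\theta,p/N\}$ gives a matching lower bound.

\medskip\noindent(d) At most $d^m$ vertices lie at distance $m$ from $j$. The number of jumps of the walk by time $t$ is dominated by a Poisson variable of mean $dt$. It is therefore at least $m$ with probability at most $(dt)^m/m!$. By Cauchy--Schwarz,
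\begin{equation}\label{eq:sphere}
\sum_{i:\,\mathrm{dist}(i,j)=m}\sqrt{K_{ij}}\le\sqrt{(d^2t)^m/m!}.
\end{equation}
Summing over $m$, and using Cauchy--Schwarz with weights $2^{-m}$, gives $R_j(\infty)^2\le2e^{2d^2t}$. The first claim follows from \eqref{eq:sandwich}.

For the second claim, let $U$ be the set of vertices within distance $r$ of the support of $\beta^*$. For $m>r$, the right side of \eqref{eq:sphere} is at most $2^{-m}$. Hence
\[
\cE_t(N)\le\sum_j|\beta_j^*|\sum_{i\notin U}\sqrt{K_{ij}}\le2^{-r}\|\beta^*\|_1.\qedhere
\]
\end{proof}

\end{document}
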